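\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\newcommand{\etal}{\textit{et al}.\ }
\newcommand{\PP}{\mathcal{P}_{IJ}}
\newcommand{\EE}{\mathcal{E}}

\begin{document}

\title{Robust Principal Component Analysis of Arbitrary Low-Rank Matrices under Median-Zero Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We show that every low-rank matrix can be estimated in polynomial time when all of its entries are perturbed by independent errors that have median zero and densities bounded below near zero. The matrix need not be incoherent or bounded, and the errors need not be symmetric or have any moments. For an $n\times n$ matrix of rank $r=o(\sqrt n)$, the mean squared error has the minimax order $r/n$ outside a vanishing fraction of the rows and columns. Up to logarithms, it has the same order outside a fraction $O(r^{2}\log^{2}n/n)$ of the entries. Any estimator must give up a fraction of order $r/n$.
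\end{abstract}

\section{Introduction}

In many large panels the common component is as fat-tailed as the noise around it. Price changes have heavy tails (Mandelbrot, 1963). Firm sizes, which act as loadings on aggregate shocks, follow a power law (Gabaix, 2011). Bilateral trade is dominated by a few countries. In such data a handful of rows and columns carry most of the magnitude of the low-rank component, although all rows and columns are of interest.

Consider an $N\times T$ data matrix
\begin{equation}\label{model}
Y=L_{0}+Z_{0},\qquad \rank(L_{0})\leq r,
\end{equation}
where $r\ge1$ and the entries of $Z_{0}$ are independent, with median zero and densities bounded below near zero. Bai and Feng (2019) prove that a bounded version of Principal Component Pursuit (PCP) is consistent in this model, whatever the tails of the errors. Their theorem restricts $L_{0}$ in two ways: its singular vectors are incoherent with parameter $\mu$, and its entries are bounded by $\alpha$. For $N\asymp T$, their bound on the mean squared error is of order $(\alpha\mu r\lor\mu^{11/3}r^{3})N^{-1/3}$. This admits Cauchy errors but excludes Cauchy factors. If $L_{0,it}=\lambda_{i}f_{t}$ with independent Cauchy $\lambda_{i}$ and $f_{t}$, then $\mu$ is of order $N$ and $\alpha$ is of order $NT$.

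We remove both restrictions and put nothing in their place. Let $n=N\land T$. We construct a polynomial-time estimator $\hat L$ such that, with probability at least $1-e^{-(N+T)}$, for all $L_{0}$ of rank at most $r$ simultaneously,
\begin{equation}\label{headline}
\frac{1}{NT}\sum_{i,t}\big[(\hat L_{it}-L_{0,it})^{2}\land1\big]\leq C\,\frac{r^{2}\log^{2}(2n)}{n}.
\end{equation}
Moreover, outside a fraction $Cr/\sqrt n$ of the rows and columns, the untruncated mean squared error is at most $Cr/n$. Here $C$ depends only on the behavior of the errors near zero. The order $r/n$ is optimal even for bounded matrices and Gaussian errors. Some truncation or exceptional set is unavoidable, since a low-rank matrix supported on one row cannot be told apart from outliers. Examples of this kind are the usual reason for assuming incoherence. Our result shows that they can affect only a vanishing fraction of the entries.

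The estimator keeps a low-rank matrix $M$ and a scale for each row and each column. It repeatedly fits the rescaled residuals by least absolute deviations over a small nuclear norm ball. The dual solution of this convex problem is essentially the matrix of residual signs. If its operator norm is large, the estimator coarsens the scales of the rows and columns on which the fit concentrates. Otherwise it updates $M$ and refines the scales. We call the procedure \textit{Rescaled Principal Component Pursuit} (RPCP).

Two observations drive the analysis. First, signs do not change when rows and columns are rescaled. A sign matrix with small operator norm can therefore be tested against every rescaling of the estimation error, including one that spreads the error evenly. This takes the place of incoherence. Second, the estimator never has to find the right scales. We measure the rescaling that is still missing, and show that a potential containing this unobserved quantity falls at every step.

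The paper continues the theory of PCP begun by Cand\`es \etal(2011), Chandrasekaran \etal(2011) and Ganesh \etal(2010), who assume incoherence and errors that vanish on many entries. Incoherence is retained in later work on dense noise and on nonconvex methods, such as Chen, Fan, Ma and Yan (2021), Shen and Xia (2023) and Gong \etal(2026). Agarwal \etal(2012) replace it by a bound on the entries. Under such a bound, Elsener and van de Geer (2018) and Alquier \etal(2019) obtain the order $r/n$, up to logarithms, for the absolute loss, with constants that deteriorate as the bound grows. Boundedness is also assumed in the quantile factor models of Chen, Dolado and Gonzalo (2021) and Feng (2024). The closest statistical result is that of d'Orsi \etal(2021), who allow symmetric errors with arbitrary tails and need no incoherence. Their mean squared error grows like $\|L_{0}\|_{\infty}^{2}\,r/n$, and they point out that dependence on the largest entry is inherent for the Frobenius loss. Our error bounds do not involve the size of $L_{0}$ at all.

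We also draw on work outside robust PCA. Kelner \etal(2023) complete an arbitrary low-rank matrix on most of its rows and columns, by reducing the error in rounds and discarding a few rows and columns in each. Their noise is measured in the Frobenius norm, which is uninformative for fat-tailed errors. Rescaling a matrix while keeping its signs is the idea behind Forster's (2002) lower bound on sign rank. It is applied to robust estimation by Hardt and Moitra (2013) and Diakonikolas \etal(2021), in problems where the vectors to be rescaled are observed. Cohen \etal(2015) show that downweighting a few rows makes any known matrix incoherent, and Wang \etal(2014) propose estimated row weights for coherent matrix recovery. The difficulty here is that the matrix to be rescaled is unknown, and the size of an observation says nothing reliable about the size of its median.

Section \ref{sec2} introduces the rescaling device. Section \ref{sec3} shows that a small sign matrix certifies accuracy. Section \ref{sec4} defines the iteration and proves that it makes progress until the certificate is found. Section \ref{sec5} contains the main theorem and the lower bounds, Section \ref{sec6} gives examples and an extension, and Section \ref{sec7} concludes. The more routine proofs are in the Appendix.

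\subsection*{Notation}
We write $\|\cdot\|_{*}$, $\|\cdot\|_{F}$ and $\|\cdot\|$ for the nuclear, Frobenius and operator norms, and $\|\cdot\|_{1}$, $\|\cdot\|_{\infty}$ for the entrywise norms. Transposing if necessary, assume $N\leq T$, and put $n=N$ and $m=N+T$. For a set $I$ of rows and a set $J$ of columns, $\PP X$ is $X$ with those rows and columns replaced by zeros. From now on $C$ denotes a numerical constant that may change from line to line.

The singular values of $X$ are $\sigma_{1}(X)\geq\sigma_{2}(X)\geq\cdots$, padded with zeros. We freely use the bound $\sigma_{j}(D_{1}XD_{2})\leq\|D_{1}\|\|D_{2}\|\sigma_{j}(X)$, Weyl's inequality $\sigma_{i+j+1}(X+X')\leq\sigma_{i+1}(X)+\sigma_{j+1}(X')$, and Mirsky's inequality $\sum_{j}|\sigma_{j}(X)-\sigma_{j}(X')|\leq\|X-X'\|_{*}$.

\section{A Rescaling Device}\label{sec2}

Our only assumption concerns the errors.

\begin{assumption}\label{ass1}
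a) The $Z_{0,it}$ are independent, and $P(Z_{0,it}>0)\lor P(Z_{0,it}<0)\leq1/2$.
b) There are $\delta>0$, $\gamma>0$ and $\gamma_{0}\in[0,\gamma]$ such that, for all $i,t$,
\[
P(Z_{0,it}>x)\lor P(Z_{0,it}<-x)\leq\frac12-\frac{\delta x}{\gamma}\qquad\text{for }\gamma_{0}\leq x\leq\gamma.
\]
\end{assumption}

The three parameters may depend on $N$ and $T$, and necessarily $\delta\leq1/2$. If the densities are at least $f$ on $[-\gamma,\gamma]$, part b) holds with $\gamma_{0}=0$ and $\delta=f\gamma$. Thus Assumption 1 of Bai and Feng (2019) implies ours with $\gamma_0=0$ and fixed $\gamma,\delta$. Independence of $L_{0}$ and $Z_{0}$ is not required.

The following quantities are used throughout:
\begin{equation}\label{const}
\begin{gathered}
A=2^{13},\qquad \tau=21\sqrt m,\qquad \zeta=4\gamma_{0}\sqrt{NT}+\frac{300A\tau\gamma\sqrt r}{\delta},\\
s=\frac{\zeta}{\sqrt r},\qquad \rho=A\sqrt r\,\zeta=Ars,\qquad K=\Big(\frac{2300A^{2}\tau r}{\delta}\Big)^{2}.
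\end{gathered}
\end{equation}
Here $\zeta$ is the Frobenius error we aim for, and $K$ is roughly the number of entries we are prepared to lose. Note that $K\geq T$. Let
\[
\varphi(x)=\frac{\delta x^{2}}{2(\gamma\lor|x|)}\,\mathbf 1(|x|\geq2\gamma_{0}).
\]

\begin{lem}\label{lem1}
Under Assumption \ref{ass1}, the following event $\EE$ has probability at least $1-e^{-m}$:
\[
\|Z_{0}+W\|_{1}-\|Z_{0}\|_{1}\geq\sum_{i,t}\varphi(W_{it})-2\tau\rho\quad\text{for all $W$ with }\|W\|_{*}\leq2\rho.
\]
\end{lem}

The proof is a standard contraction argument, given in the Appendix. The event $\EE$ does not involve $L_{0}$, and the rest of the proof of the upper bound is deterministic.

A \textit{weight} is a vector $w=(a,b)\in[0,\infty)^{N}\times[0,\infty)^{T}$. It acts on matrices by
\[
(X^{w})_{it}=2^{-a_{i}-b_{t}}X_{it},
\]
with inverse $X\mapsto X^{-w}$. The map $X\mapsto X^{w}$ preserves the rank and the signs of $X$ and increases no singular value. Also $(X^{w})^{v}=X^{w+v}$.

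A \textit{state} $(M,w)$ consists of a matrix of rank at most $10r$ and a weight. At a state we form $R=(Y-M)^{w}$ and consider the convex problem
\begin{equation}\label{local}
\min_{\Delta}\ \|R-\Delta\|_{1}\qquad\text{s.t. }\|\Delta\|_{*}\leq\rho.
\end{equation}
Its dual maximizes $\langle G,R\rangle-\rho\|G\|$ over $\|G\|_{\infty}\leq1$. A rough solution will suffice. Call $(\Delta,G)$ \textit{admissible} if $\|\Delta\|_{*}\leq\rho$, $\|G\|_{\infty}\leq1$ and
\begin{equation}\label{gap}
\|R-\Delta\|_{1}-\langle G,R\rangle+\rho\|G\|\leq\tau\rho.
\end{equation}
The Appendix shows that $n$ projected subgradient steps produce an admissible pair, however large $R$ is. The rescaled errors before and after the fit are
\[
X=(L_{0}-M)^{w},\qquad H=X-\Delta.
\]
We say that $W$ is a \textit{shrinkage} of $H$ if each $W_{it}$ lies between $0$ and $H_{it}$.

\begin{lem}\label{lem2}
Let $(\Delta,G)$ be admissible. Then $\langle G,\Delta\rangle\geq\rho\|G\|-\tau\rho$. On $\EE$, every shrinkage $W$ of $H$ with $\|W\|_{*}\leq2\rho$ satisfies
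\begin{equation}\label{star}
\langle G,W\rangle\geq\sum_{i,t}\varphi(W_{it})-3\tau\rho.
\end{equation}
\end{lem}

\begin{proof}
Let $e_{it}=|(R-\Delta)_{it}|-G_{it}(R-\Delta)_{it}\geq0$. The left side of \eqref{gap} is the sum of $\sum e_{it}$ and $\rho\|G\|-\langle G,\Delta\rangle$. Both are nonnegative, so each is at most $\tau\rho$. This proves the first claim.

Fix an entry and drop its subscripts. Put $c=2^{-a_{i}-b_{t}}\leq1$ and $f(x)=|Z_{0}+x|-|Z_{0}|$. Since $R-\Delta=cZ_{0}+H$ and $|G|\leq1$,
\[
GH=|cZ_{0}+H|-cGZ_{0}-e\geq cf(H/c)-e.
\]
The function $f$ is convex and vanishes at zero, so $\lambda f(x)\geq f(\lambda x)$ for $\lambda\in[0,1]$. Hence $GH\geq f(H)-e$. Writing $W=\lambda H$ and using the same property again gives $GW\geq f(W)-e$. Sum over the entries and apply $\EE$.
\end{proof}

The weights do not appear in \eqref{star}. They can therefore be chosen from the data, and changed any number of times, at no statistical cost.

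\section{Sign Certificate}\label{sec3}

A \textit{budget} is a pair $(k_{1},k_{2})$ of positive reals with $k_{1}k_{2}=K$. Given a budget, the \textit{cost} of a weight $w=(a,b)$ is
\[
|w|=\frac{1}{k_{1}}\sum_{i}a_{i}+\frac{1}{k_{2}}\sum_{t}b_{t}.
\]

\begin{lem}\label{lem3}
Suppose $\EE$ holds and $(\Delta,G)$ is admissible at some state, with $\|G\|\leq16\tau$. Then for every budget there are sets $I,J$ with
\[
|I|\leq k_{1},\qquad|J|\leq k_{2},\qquad\|\PP H\|_{F}\leq\zeta.
\]
\end{lem}

\begin{proof}
Let $v$ minimize $\|H^{v}\|_{F}^{2}+(2\log2)\zeta^{2}|v|$ over all weights. A minimizer exists because the function is continuous and coercive. By the first order conditions, each row of $H^{v}$ has squared norm at most $\zeta^{2}/k_{1}$, with equality if its coordinate in $v$ is positive. The same holds for columns with $\zeta^{2}/k_{2}$.

Let $I$ and $J$ be the rows and columns with positive coordinates. If $\|H^{v}\|_{F}\leq\zeta$, the equalities give $|I|\leq k_{1}$ and $|J|\leq k_{2}$. As $\PP H=\PP H^{v}$, the lemma follows in this case.

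Suppose instead that $\|H^{v}\|_{F}>\zeta$, and let $W=\zeta H^{v}/\|H^{v}\|_{F}$. This is a shrinkage of $H$ with $\|W\|_{F}=\zeta$, and it obeys the same row and column bounds. It is the sum of a matrix of rank at most $11r$ and a matrix of nuclear norm at most $\rho$. By Weyl's inequality its singular values after the first $11r$ sum to at most $\rho$, so
\[
\|W\|_{*}\leq\sqrt{11r}\,\zeta+\rho\leq2\rho.
\]
Lemma \ref{lem2} then gives
\begin{equation}\label{upper}
\sum_{i,t}\varphi(W_{it})\leq\|G\|\|W\|_{*}+3\tau\rho\leq35\tau\rho.
\end{equation}

We now bound the same sum from below. Using the singular value decomposition, write $W_{it}=\langle x_{i},y_{t}\rangle$ with $\sum_{i}\|x_{i}\|^{2}=\sum_{t}\|y_{t}\|^{2}=\|W\|_{*}$. At most $k_{1}/4$ rows have $\|x_{i}\|^{2}>8\rho/k_{1}$, and together they contribute at most $\zeta^{2}/4$ to $\|W\|_{F}^{2}$. The same is true of the columns with $\|y_{t}\|^{2}>8\rho/k_{2}$. The entries with $|W_{it}|<2\gamma_{0}$ contribute at most $4\gamma_{0}^{2}NT\leq\zeta^{2}/4$. The remaining entries thus contribute at least $\zeta^{2}/4$, and each satisfies $2\gamma_{0}\leq|W_{it}|\leq8\rho/\sqrt K$. By \eqref{const},
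\[
\gamma\lor\frac{8\rho}{\sqrt K}<\frac{\delta\zeta}{280A\tau\sqrt r}=\frac{\delta\zeta^{2}}{280\tau\rho}.
\]
Therefore
\[
\sum_{i,t}\varphi(W_{it})\geq\frac{\delta\zeta^{2}}{8\big(\gamma\lor(8\rho/\sqrt K)\big)}>35\tau\rho,
\]
which contradicts \eqref{upper}.
\end{proof}

A single budget gives up whole rows and columns. Using several budgets at once recovers most of their entries. Let $h=\lceil\log_{2}N\rceil$.

\begin{lem}\label{lem4}
Let $c\geq1$, and suppose $|I_{j}|\leq c2^{j}$ and $|J_{j}|\leq cK2^{-j}$ for $j=0,\dots,h$. Then at most $2c^{2}(h+1)K$ entries lie in none of the rectangles $I_{j}^{c}\times J_{j}^{c}$.
\end{lem}

\begin{proof}
Let $(i,t)$ be such an entry, with $i\notin I_{0}$ and $t\notin J_{h}$. Then $i\in I_{h}$. If $j\geq1$ is the first index with $i\in I_{j}$, then $t\in J_{j-1}$. The number of entries in question is therefore at most
\[
|I_{0}|T+N|J_{h}|+\sum_{j=1}^{h}|I_{j}||J_{j-1}|\leq cT+cK+2c^{2}hK,
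\]
and $T\leq K$.
\end{proof}

\begin{rem}
Forster (2002) proves that a $\pm1$ matrix with the same signs as a matrix of rank $d$ has operator norm at least $\sqrt{NT}/d$. Lemma \ref{lem3} is a version of this statement that tolerates noise and locates the large entries. Unlike the dual certificates in the PCP literature, $G$ is computed from the data and makes no reference to the singular vectors of $L_{0}$.
\end{rem}

\begin{rem}
Ordinary PCP also produces a sign matrix of small operator norm. Without incoherence, however, we have no bound on the rank of its solution, so the argument above does not apply. The purpose of the iteration below is to obtain both properties together.
\end{rem}

\section{Descent Condition}\label{sec4}

Fix a budget and let $k=k_{1}\lor k_{2}\geq1$. The \textit{leverage} of row $i$ of a matrix $B$ is the $i$th diagonal entry of $B(B^{\top}B+s^{2}\mathrm{Id})^{-1}B^{\top}$. Column leverages are the row leverages of $B^{\top}$.

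A \textit{run} starts from $M=0$ and $w=0$ and repeats the following iteration.
\begin{enumerate}
\item \textit{Fit.} Compute an admissible pair $(\Delta,G)$ at $(M,w)$.
\item \textit{Coarsen.} If $\|G\|>16\tau$, take a singular value decomposition $\Delta=U\Sigma V^{\top}$ and set
\[
p_{i}=(U\Sigma U^{\top})_{ii}/\rho,\qquad q_{t}=(V\Sigma V^{\top})_{tt}/\rho.
\]
Add $k_{1}p_{i}/k$ to each $a_{i}$ and $k_{2}q_{t}/k$ to each $b_{t}$. Return to step 1.
\item \textit{Stop.} Otherwise, call a row or column \textit{open} if its coordinate in $w$ is at least $1$. Let $\chi$ be the weight equal to $1$ on the open rows and columns and $0$ elsewhere. If $|\chi|\leq4A$, output $\tilde L=M+\Delta^{-w}$. An entry is \textit{settled} if neither its row nor its column is open.
\item \textit{Refine.} Otherwise, set $B=M^{w}+\Delta$ and $u=0$. While $B$ has a row of leverage above $r/k_{1}$ or a column of leverage above $r/k_{2}$, halve that row or column and add $1$ to its coordinate in $u$. Then let $\bar B$ be the singular value decomposition of $B$ truncated at rank $10r$. Move to the state
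\[
M_{+}=\bar B^{-(w+u)},\qquad w_{+}=w+u-\chi,
\]
and return to step 1.
\end{enumerate}

To show that a run stops, define
\[
\Psi(X)=\min\{|v|:\ v\text{ a weight},\ \|X^{v}\|_{*}\leq\rho/16\},\qquad
\Lambda(B)=\sum_{j}\log\Big(1+\frac{\sigma_{j}(B)^{2}}{s^{2}}\Big).
\]
The minimum is attained, since the constraint set is closed and nonempty and the cost is coercive. Thus $\Psi(X)$ is the cost of the further rescaling that would bring the error well inside the ball in \eqref{local}. The \textit{potential} of a state is
\[
\Gamma(M,w)=|w|+24\,\Psi\big((L_{0}-M)^{w}\big)+\frac3r\,\Lambda(M^{w})\ \geq0.
\]

\begin{lem}\label{lem5}
On $\EE$, a coarsening step lowers $\Gamma$ by at least $1/k$.
\end{lem}

\begin{proof}
Let $v$ attain $\Psi(X)$, and let $I$ and $J$ be the rows and columns whose coordinates in $v$ are at least $1$. The other coordinates are below $1$, so $\|\PP X\|_{*}\leq4\|X^{v}\|_{*}\leq\rho/4$. The matrix $\PP H=\PP X-\PP\Delta$ is a shrinkage of $H$ with nuclear norm at most $2\rho$. By \eqref{star} and $\varphi\geq0$,
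\[
\langle G,\PP\Delta\rangle\leq\langle G,\PP X\rangle+3\tau\rho\leq\tfrac14\rho\|G\|+3\tau\rho.
\]
Combining this with the first claim of Lemma \ref{lem2} and $\|G\|>16\tau$,
\[
\langle G,\Delta-\PP\Delta\rangle\geq\tfrac34\rho\|G\|-4\tau\rho\geq\tfrac12\rho\|G\|.
\]
Hence $\|\Delta-\PP\Delta\|_{*}\geq\rho/2$.

Write $p(I)=\sum_{i\in I}p_{i}$ and $q(J)=\sum_{t\in J}q_{t}$. From $\Delta=(U\Sigma^{1/2})(V\Sigma^{1/2})^{\top}$ and $\|F_{1}F_{2}^{\top}\|_{*}\leq\|F_{1}\|_{F}\|F_{2}\|_{F}$, the part of $\Delta$ in the rows $I$ has nuclear norm at most $\rho\sqrt{p(I)}$. The part in $I^{c}\times J$ has nuclear norm at most $\rho\sqrt{q(J)}$. It follows that $\sqrt{p(I)}+\sqrt{q(J)}\geq1/2$, and so
\[
p(I)+q(J)\geq1/8.
\]

Let $d$ be the increment of $w$. Since $\sum p_{i}\leq1$ and $\sum q_{t}\leq1$, the coordinates of $d$ are at most $1$ and $|d|\leq2/k$. Let $v'$ equal $v-d$ on $I$ and $J$, and $v$ elsewhere. Then $v'\geq0$ and $d+v'\geq v$, so $\|(X^{d})^{v'}\|_{*}\leq\rho/16$. Thus
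\[
\Psi(X^{d})\leq|v|-\frac{p(I)+q(J)}{k}\leq\Psi(X)-\frac{1}{8k}.
\]
Finally $\Lambda(M^{w+d})\leq\Lambda(M^{w})$. The change in $\Gamma$ is at most $2/k-3/k$.
\end{proof}

The refining step truncates a matrix that is known to be close to low rank only outside some unobserved rows and columns. The leverage bounds make this safe, as the next lemma shows. Its proof is in the Appendix.

\begin{lem}\label{lem6}
Let $B$ have row leverages at most $r/k_{1}$ and column leverages at most $r/k_{2}$. Suppose that $|I|\leq k_{1}$, $|J|\leq k_{2}$, and $\PP B$ is within Frobenius distance $\zeta$ of a matrix of rank at most $r$. Then $\sigma_{10r+1}(B)\leq4s$.
\end{lem}

\begin{lem}\label{lem7}
A refining step makes a finite number $\nu$ of halvings. On $\EE$, it lowers $\Gamma$ by at least $(1+\nu)/k$.
\end{lem}

\begin{proof}
We first follow $\Lambda$ through the step. The function $\log(1+x^{2}/s^{2})$ is Lipschitz with constant $1/s$. By Mirsky's inequality, adding $\Delta$ to $M^{w}$ raises $\Lambda$ by at most $\rho/s=Ar$.

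Next, $\Lambda(B)=\log\det(\mathrm{Id}+B^{\top}B/s^{2})$. Halving a row of leverage $\ell$ multiplies this determinant by $1-3\ell/4$, by the formula for a rank one update. So each row halving lowers $\Lambda$ by at least $3r/(4k_{1})$. By symmetry, each column halving lowers it by at least $3r/(4k_{2})$. (This way of charging leverages to a determinant is familiar from Cohen \etal(2016).) Since $\Lambda\geq0$, the loop ends, and it lowers $\Lambda$ by at least $3r|u|/4$ in total.

Truncation does not raise $\Lambda$. Lastly, $M_{+}^{w_{+}}=\bar B^{-\chi}$ has rank at most $10r$, and its singular values are at most four times those of $\bar B$. This adds at most $10r\log16\leq28r$. Altogether,
\begin{equation}\label{dLambda}
\frac3r\big(\Lambda(M_{+}^{w_{+}})-\Lambda(M^{w})\big)\leq3A+84-\frac94|u|.
\end{equation}

We turn to $\Psi$. Since $\|G\|\leq16\tau$, Lemma \ref{lem3} provides $I$ and $J$ with $|I|\leq k_{1}$, $|J|\leq k_{2}$ and $\|\PP H\|_{F}\leq\zeta$. At the end of the loop,
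\[
B=(M^{w}+\Delta)^{u}=L_{0}^{w+u}-H^{u}.
\]
Lemma \ref{lem6} applies and gives $\|B-\bar B\|\leq4s$. Also $\|B-\bar B\|_{*}\leq\|\Delta^{u}\|_{*}\leq\rho$ by Weyl's inequality, because $M^{w+u}$ has rank at most $10r$.

Put $F=L_{0}^{w+u}-\bar B=H^{u}+(B-\bar B)$. The matrix $\PP F$ has rank at most $11r$. The triangle inequality for the sum of the $11r$ largest singular values yields
\begin{equation}\label{inside}
\|\PP F\|_{*}\leq\sqrt{11r}\,\zeta+44rs\leq48\rho/A.
\end{equation}
Let $v$ attain $\Psi(X)$. Since $F=X^{u}-\Delta^{u}+(B-\bar B)$,
\begin{equation}\label{everywhere}
\|F^{v}\|_{*}\leq\rho/16+\rho+\rho\leq3\rho.
\end{equation}
Form $v'$ by adding $10$ to the coordinates of $v$ in $I$ and $J$, so that $|v'|\leq|v|+20$. Split $F^{v'}$ into its parts on $I^{c}\times J^{c}$, on the rows $I$, and on $I^{c}\times J$. The first is controlled by \eqref{inside}. By \eqref{everywhere}, each of the other two has nuclear norm at most $2^{-10}\cdot3\rho$. The error at the new state is $X_{+}=F^{-\chi}$, and
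\[
\|X_{+}^{v'}\|_{*}\leq4\|F^{v'}\|_{*}\leq4\Big(\frac{48}{2^{13}}+\frac{6}{2^{10}}\Big)\rho=\frac{3\rho}{64}<\frac{\rho}{16}.
\]
Therefore $\Psi(X_{+})\leq\Psi(X)+20$.

Finally, $|w_{+}|=|w|+|u|-|\chi|$, where $|\chi|>4A$ because the run did not stop. With \eqref{dLambda}, the change in $\Gamma$ is at most
\[
|u|-4A+480+3A+84-\tfrac94|u|\leq-1-|u|.
\]
Since $|u|\geq\nu/k$ and $k\geq1$, the lemma follows.
\end{proof}

\begin{rem}
No row or column is ever discarded. Those lost in a refining step are charged to $\Psi$, and coarsening steps attend to them once their combined effect shows in $\|G\|$. This is why the exceptional set does not grow with the number of iterations, and hence does not depend on the magnitude of $L_{0}$.
\end{rem}

\section{Main Results}\label{sec5}

The RPCP estimator makes $h+2$ runs. The first uses the balanced budget
\[
k_{1}=N\sqrt{K/(NT)},\qquad k_{2}=T\sqrt{K/(NT)}.
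\]
The others use the budgets $(2^{j},K2^{-j})$ for $j=0,\dots,h$. We take $\hat L_{it}$ from the first run in which $(i,t)$ is settled, and set $\hat L_{it}=0$ if there is none. The inputs are $Y$, $r$ and the parameters of Assumption \ref{ass1}. Let
\[
\varepsilon^{2}=\gamma_{0}^{2}+\frac{\gamma^{2}r}{\delta^{2}n},\qquad\kappa=\log_{2}\Big(2+\frac{n\|L_{0}\|_{\infty}}{\gamma}\Big).
\]

\begin{thm}\label{thm1}
Under Assumption \ref{ass1}, with probability at least $1-e^{-(N+T)}$, the following statements hold for all $L_{0}$ of rank at most $r$ simultaneously.

a) There are sets $I$ and $J$ with
\[
\frac{|I|}{N}\lor\frac{|J|}{T}\leq\frac{Cr}{\delta\sqrt n},\qquad\frac{1}{NT}\|\PP(\hat L-L_{0})\|_{F}^{2}\leq C\varepsilon^{2}.
\]

b) There is a set $S$ of entries with
\[
\frac{|S|}{NT}\leq\frac{Cr^{2}\log^{2}(2n)}{\delta^{2}n},\qquad\frac{1}{NT}\sum_{(i,t)\notin S}(\hat L_{it}-L_{0,it})^{2}\leq C\varepsilon^{2}\log^{2}(2n).
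\]

c) The computation of $\hat L$ uses at most $CNT\kappa\log(2n)$ singular value decompositions of $N\times T$ matrices, and a number of other real operations that is polynomial in $N$, $T$ and $\kappa$.
\end{thm}

\begin{proof}
Work on $\EE$ and consider one run. We have $\|L_{0}\|_{*}\leq\sqrt{rnm}\,\|L_{0}\|_{\infty}$ and $\rho\geq16\gamma\sqrt{rm}$, so $2^{-\kappa}\|L_{0}\|_{*}\leq\rho/16$. Give weight $\kappa$ to every row if $k=k_{1}$, and to every column otherwise. This shows that $\Psi(L_{0})\leq m\kappa/k$, and hence $\Gamma(0,0)\leq24m\kappa/k$.

By Lemmas \ref{lem5} and \ref{lem7}, the coarsening steps, refining steps and halvings together number at most $24m\kappa$. So the run stops. Each iteration needs $n+O(1)$ singular value decompositions, plus one for each halving. There are $h+2$ runs and $mn\leq2NT$, which proves c).

When a run stops, $\|G\|\leq16\tau$ and $(L_{0}-\tilde L)^{w}=H$. At most $4Ak_{1}$ rows and $4Ak_{2}$ columns are open, and
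\begin{equation}\label{settled}
|\tilde L_{it}-L_{0,it}|\leq4|H_{it}|\qquad\text{at every settled entry.}
\end{equation}

For a), apply Lemma \ref{lem3} to the first run with the balanced budget, and add the open rows and columns to $I$ and $J$. Then $|I|/N$ and $|J|/T$ are at most $(4A+1)\sqrt{K/(NT)}$. On $I^{c}\times J^{c}$ the estimator agrees with this run, so \eqref{settled} gives $\|\PP(\hat L-L_{0})\|_{F}\leq4\zeta$. Since $m/(NT)\leq2/n$,
\begin{equation}\label{orders}
\frac{K}{NT}\leq\frac{Cr^{2}}{\delta^{2}n},\qquad\frac{\zeta^{2}}{NT}\leq C\varepsilon^{2},
\end{equation}
and a) follows.

For b), apply Lemma \ref{lem4} with $c=4A$ to the open sets of the last $h+1$ runs. At most $C(h+1)K$ entries are settled in no run, and we put them in $S$. Now fix any run. Lemma \ref{lem3} holds for every budget, including those the run did not use. Apply it with $(2^{j},K2^{-j})$ for $j=0,\dots,h$, and then apply Lemma \ref{lem4} with $c=1$. Outside at most $2(h+1)K$ entries, which we also put in $S$, the squared entries of $H$ sum to at most $(h+1)\zeta^{2}$. After doing this for all runs we have $|S|\leq C(h+1)^{2}K$. By \eqref{settled}, the squared errors outside $S$ sum to at most $16(h+1)(h+2)\zeta^{2}$. Part b) follows from \eqref{orders}.
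\end{proof}

When $\gamma_{0}=0$ and $\gamma,\delta$ are fixed, part b) gives \eqref{headline}, since each entry of $S$ contributes at most $1$ to the sum. The next theorem shows that the order $r/n$ cannot be improved and that an exceptional set is needed. The three error laws in it satisfy Assumption \ref{ass1} with $\gamma_{0}=0$, $\gamma=1$ and $\delta=1/6$.

\begin{thm}\label{thm2}
Let $r\leq n$, and let $\check L$ be any estimator, which may depend on the error law.

a) Let the errors be i.i.d.\ standard normal, or i.i.d.\ standard Cauchy. For some $L_{0}$ with $\rank(L_{0})\leq r$ and $\|L_{0}\|_{\infty}\leq1$, with probability at least $1/7$, at least $NT/8$ entries satisfy $|\check L_{it}-L_{0,it}|\geq\sqrt{r/(8n)}$.

b) Let $x>0$ be arbitrary, and let the errors be i.i.d.\ with law $\frac14N(-2x,1)+\frac12N(0,1)+\frac14N(2x,1)$. For some $L_{0}$ with $\rank(L_{0})\leq r$, with probability at least $1/7$, a fraction at least $r/(8n)$ of the entries satisfy $|\check L_{it}-L_{0,it}|\geq x$.
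\end{thm}

\begin{proof}
Let $\xi$ be an $r\times T$ matrix of independent random signs. For a), divide the rows into $r$ groups of size at most $2N/r$. Set $L_{0,it}=\eta\xi_{gt}$ for $i$ in group $g$, where $\eta^{2}=r/(8N)$. A shift by $2\eta$ has Kullback--Leibler divergence $2\eta^{2}$ for the normal law and $\log(1+\eta^{2})$ for the Cauchy law. Flipping one sign therefore changes the law of $Y$ by at most $1/2$ in divergence, and by at most $1/2$ in total variation by Pinsker's inequality.

It follows that, on average over $\xi$, each entry is missed by at least $\eta$ with probability at least $1/4$. A variable in $[0,1]$ with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$. Apply this to the fraction of missed entries, and fix a value of $\xi$ for which the conditional probability is at least $1/7$.

For b), let the first $r$ rows of $L_{0}$ be $x\xi$ and the others zero. The two possible laws of an entry in these rows share the component $\frac14N(-x,1)+\frac14N(x,1)$, so their total variation distance is at most $1/2$. Repeat the argument on these $rT$ entries.
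\end{proof}

\begin{rem}
For fixed $r$, both bounds in Theorem \ref{thm1} b) and the rate in \eqref{headline} are optimal up to logarithms. For growing $r$, a factor $r$ separates the upper and lower bounds on $|S|$, and we have not closed this gap. A standard example from the study of sign rank shows that the sign certificate alone cannot close it. Let $O$ be the $4\times4$ matrix of ones. The $j$th Kronecker power of $4\,\mathrm{Id}-O$ has size $n=4^{j}$ and rank $3^{j}<n^{0.8}$. Its sign matrix is the $j$th Kronecker power of $2\,\mathrm{Id}-O$, whose operator norm is $\sqrt n$. If $Y=L_{0}$ is a large multiple of the first matrix, the zero matrix passes the test although it is wrong in every entry.
\end{rem}

\begin{rem}
The $\sqrt n$ exceptional rows and columns in part a) reflect a computational barrier of the kind found by Chen (2015). Take a random $n\times n$ bipartite graph with edge probability $1/2$, which may contain a planted complete $4d\times4d$ subgraph. Keep each edge with probability $3/4$, and let $Y$ be $n^{2}$ times the adjacency matrix. This is model \eqref{model} with $r=1$, $\gamma_{0}=0$, $\gamma=1$ and $\delta=1/8$, where $L_{0}$ is $n^{2}$ times the indicator of the planted block. Suppose an estimate has squared Frobenius error at most $n^{2}$ outside $d$ rows and $d$ columns. Among its entries above $n^{2}/2$, the largest matching has size at most $2d$ if nothing is planted, and at least $3d$ otherwise. A polynomial-time estimator with $d=n^{1/2-c}$, $0<c<1/2$, would thus refute the bipartite planted clique conjecture.
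\end{rem}

\begin{rem}
The rank need not be known if an upper bound on $\kappa$ is available. Try $r'=1,2,\dots$, abandon a value when a run exceeds the step count in the proof of Theorem \ref{thm1}, and keep the first value for which all runs stop. On the event $\EE$ for the true rank $r$, this value is at most $r$. The proof of Lemma \ref{lem3} uses only $\rank(M)\leq10r$, $\|\Delta\|_{*}\leq\rho$, $\sum e_{it}\leq\tau\rho$ and $\|G\|\leq16\tau$. These conditions, and the bounds on the open sets, remain true for a run made with $r'\leq r$. Hence a) and b) continue to hold.
\end{rem}

\section{Examples and an Extension}\label{sec6}

\subsection{Fat-Tailed Factors}
Let $Y_{it}=\lambda_{i}^{\top}f_{t}+Z_{0,it}$, with a fixed number of factors and standard Cauchy errors. The loadings and factors may have any joint distribution, and may depend on the errors. They may be Cauchy themselves, grow exponentially in $t$, or vanish outside small groups. By Theorem \ref{thm1} a) and Markov's inequality, every fixed quantile of the $NT$ absolute errors $|\hat L_{it}-\lambda_{i}^{\top}f_{t}|$ at a level below one is $O_{p}(n^{-1/2})$. This is the rate of principal components with strong, bounded factors and normal errors. No relation between $N$ and $T$ is needed.

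\subsection{Errors without Densities}
Let the errors be i.i.d.\ from any law whose only median is zero. For each $x>0$, Assumption \ref{ass1} holds with $\gamma_{0}=\gamma=x$ and some $\delta(x)>0$. If $r=o(\sqrt n)$, let $x\to0$ so slowly that $r/(\delta(x)\sqrt n)\to0$. With this tuning, Theorem \ref{thm1} a) shows that the left side of \eqref{headline} tends to zero in probability, uniformly over all $L_{0}$ of rank at most $r$. A unique median is thus enough for consistency, as it is for the sample median.

\subsection{Other Quantiles and Missing Entries}
Fix a quantile level $\theta\in(0,1)$. Suppose the errors are independent and, for $0\leq x\leq\gamma$,
\[
\big[\theta-P(Z_{0,it}<-x)\big]\land\big[1-\theta-P(Z_{0,it}>x)\big]\geq\frac{\delta x}{\gamma}\mathbf 1(x\geq\gamma_{0}).
\]
Suppose also that $Y_{it}$ is observed only if $\Omega_{it}=1$, where the $\Omega_{it}$ are i.i.d.\ Bernoulli$(\pi)$, independent of $Z_{0}$, and $\pi m\geq\log(2m)$.

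Replace $\|R\|_{1}$ by $\sum_{i,t}\Omega_{it}\big(|R_{it}|+(2\theta-1)R_{it}\big)$, and replace the constraint $|G_{it}|\leq1$ by $G_{it}\in\Omega_{it}[2\theta-2,2\theta]$. In \eqref{const} and in $\varphi$, use $\pi\delta$ for $\delta$ and take $\tau=C\sqrt{\pi m}$ with $C$ large enough.

\begin{thm}\label{thm3}
With probability at least $1-e^{-\pi m}$, the modified estimator satisfies parts a) and b) of Theorem \ref{thm1} with $\delta$ replaced by $\delta\sqrt\pi$, also in $\varepsilon$. Its number of operations is polynomial in $N$, $T$ and $\kappa$.
\end{thm}

The proof is in the Appendix. In particular, the common component of a quantile factor model can be estimated without any condition on the factors or loadings.

\section{Conclusion}\label{sec7}

A bound on the rank is the only property of $L_{0}$ needed to estimate almost all of it, in polynomial time and at the minimax rate, under independent errors with a well-defined median of zero. Incoherence and boundedness matter only for a vanishing fraction of the entries. The magnitude of $L_{0}$ enters only the running time, and does so through its logarithm.

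Several questions remain. We do not know the best dependence of the exceptional set on $r$ among polynomial-time estimators, or whether unweighted PCP has a similar guarantee. Our constants were chosen to keep the proofs short and are far too large for numerical work. A practical version of the estimator has yet to be developed and tested.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem1}}
Let $Z$ be one of the errors. For $x>0$,
\[
E\big(|Z+x|-|Z|\big)=\int_{0}^{x}\big(1-2P(Z<-y)\big)\,dy.
\]
The integrand is nonnegative, and is at least $2\delta(y\land\gamma)/\gamma$ for $y\geq\gamma_{0}$. If $x\geq2\gamma_{0}$, the range $[x/2,x]$ contributes at least $\delta x(x\land\gamma)/(2\gamma)=\varphi(x)$. The case $x<0$ is symmetric. Hence $E(|Z+x|-|Z|)\geq\varphi(x)$ for all $x$.

Put $\psi_{it}(x)=(|Z_{0,it}+2\rho x|-|Z_{0,it}|)/(2\rho)$, which is $1$-Lipschitz and vanishes at zero. It suffices to show that
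\[
D=\sup_{\|W\|_{*}\leq1}\Big|\sum_{i,t}\big(\psi_{it}(W_{it})-E\psi_{it}(W_{it})\big)\Big|
\]
exceeds $\tau$ with probability at most $e^{-m}$.

Let $\xi$ be an independent $N\times T$ matrix of i.i.d.\ random signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that, for $1$-Lipschitz functions $\psi_{it}$ vanishing at zero, a bounded set of matrices $W$, and a convex increasing $\Phi:[0,\infty)\to[0,\infty)$,
\[
E_{\xi}\Phi\Big(\tfrac12\sup_{W}\Big|\sum\xi_{it}\psi_{it}(W_{it})\Big|\Big)\leq E_{\xi}\Phi\Big(\sup_{W}|\langle\xi,W\rangle|\Big).
\]
Together with symmetrization, this gives
\begin{equation}\label{contraction}
E\Phi(D)\leq E\Phi(4\|\xi\|).
\end{equation}
Take $1/4$-nets of the unit spheres in $\mathbb R^{N}$ and $\mathbb R^{T}$, with at most $9^{N}$ and $9^{T}$ points. Then $\|\xi\|\leq2\max x^{\top}\xi y$ over the nets, and $Ee^{\lambda x^{\top}\xi y}\leq e^{\lambda^{2}/2}$ for unit vectors $x,y$. Hence $Ee^{\lambda D}\leq9^{m}e^{32\lambda^{2}}$ for $\lambda>0$. With $\lambda=\tau/64$, Markov's inequality yields
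\[
P(D>\tau)\leq9^{m}e^{-\tau^{2}/128}=9^{m}e^{-441m/128}\leq e^{-m}.
\]

\subsection*{Computing an Admissible Pair}
We use online gradient descent (Zinkevich, 2003). Let $\Delta_{1}=0$ and $\eta=\rho/\sqrt{nNT}$. For $j=1,\dots,n$, let $G_{j}=\sign(R-\Delta_{j})$, and let $\Delta_{j+1}$ be the Frobenius projection of $\Delta_{j}+\eta G_{j}$ onto the nuclear norm ball of radius $\rho$. Each projection takes one singular value decomposition. For any $\Delta^{*}$ in the ball,
\[
\|\Delta_{j+1}-\Delta^{*}\|_{F}^{2}\leq\|\Delta_{j}-\Delta^{*}\|_{F}^{2}-2\eta\langle G_{j},\Delta^{*}-\Delta_{j}\rangle+\eta^{2}NT.
\]
Let $\Delta$ and $G$ be the averages of $\Delta_{j}$ and $G_{j}$ over $j\leq n$. Summing and maximizing over $\Delta^{*}$,
\[
\rho\|G\|-\frac1n\sum_{j}\langle G_{j},\Delta_{j}\rangle\leq\frac{\rho^{2}}{2\eta n}+\frac{\eta NT}{2}=\rho\sqrt T\leq\tau\rho.
\]
By convexity,
\[
\|R-\Delta\|_{1}\leq\frac1n\sum_{j}\|R-\Delta_{j}\|_{1}=\langle G,R\rangle-\frac1n\sum_{j}\langle G_{j},\Delta_{j}\rangle.
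\]
The last two displays give \eqref{gap}.

\subsection*{Proof of Lemma \ref{lem6}}
By Weyl's inequality, $\sigma_{2r+1}(\PP B)\leq\zeta/\sqrt{r+1}\leq s$. Let $B_{1}=U_{1}\Sigma_{1}V_{1}^{\top}$ be the part of the singular value decomposition of $B$ with singular values at least $s$. We may assume it is nonzero. Since $\|B-B_{1}\|\leq s$, we have $\sigma_{2r+1}(\PP B_{1})\leq2s$.

If $U$ holds the left singular vectors of $B$, the leverage of row $i$ equals $\sum_{j}U_{ij}^{2}\sigma_{j}(B)^{2}/(\sigma_{j}(B)^{2}+s^{2})$. This is at least half the squared norm of row $i$ of $U_{1}$. The rows of $U_{1}$ in $I$ therefore have total squared norm at most $2r$.

Let $\tilde U$ be $U_{1}$ with these rows set to zero. Then $\mathrm{Id}-\tilde U^{\top}\tilde U$ is positive semidefinite with trace at most $2r$, so at most $4r$ eigenvalues of $\tilde U^{\top}\tilde U$ are below $1/2$. Let $Q_{1}$ be the orthogonal projection onto the span of the other eigenvectors. With $\dagger$ denoting the pseudoinverse, $D_{1}=Q_{1}(\tilde U^{\top}\tilde U)^{\dagger}\tilde U^{\top}$ satisfies $D_{1}\tilde U=Q_{1}$ and $\|D_{1}\|\leq\sqrt2$. Define $\tilde V$, $Q_{2}$ and $D_{2}$ in the same way from $V_{1}$ and $J$.

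Since $\PP B_{1}=\tilde U\Sigma_{1}\tilde V^{\top}$, we have $Q_{1}\Sigma_{1}Q_{2}=D_{1}(\PP B_{1})D_{2}^{\top}$. The difference
\[
\Sigma_{1}-Q_{1}\Sigma_{1}Q_{2}=(\mathrm{Id}-Q_{1})\Sigma_{1}+Q_{1}\Sigma_{1}(\mathrm{Id}-Q_{2})
\]
has rank at most $8r$. Consequently
\[
\sigma_{10r+1}(B_{1})\leq\sigma_{2r+1}(Q_{1}\Sigma_{1}Q_{2})\leq2\sigma_{2r+1}(\PP B_{1})\leq4s.
\]
The lemma follows because $\sigma_{10r+1}(B)\leq\sigma_{10r+1}(B_{1})\lor s$.

\subsection*{Proof of Theorem \ref{thm3}}
The loss at entry $(i,t)$ is $\ell_{it}(z)=\max\{gz:g\in\Omega_{it}[2\theta-2,2\theta]\}$. It is convex, positively homogeneous and $2$-Lipschitz. For $x>0$,
\[
E\big(\ell_{it}(Z_{0,it}+x)-\ell_{it}(Z_{0,it})\big)=2\pi\int_{0}^{x}\big(\theta-P(Z_{0,it}<-y)\big)\,dy,
\]
and for the shift $-x$ the integrand is $1-\theta-P(Z_{0,it}>y)$. As before, both expectations are at least the modified $\varphi(x)$.

Let $\tilde\xi_{it}=\Omega_{it}\xi_{it}$. Applying the contraction principle conditionally on $(Z_{0},\Omega)$ replaces \eqref{contraction} by $E\Phi(D)\leq E\Phi(8\|\tilde\xi\|)$. We use Corollary 3.12 of Bandeira and van Handel (2016): if a symmetric $m\times m$ matrix has independent, symmetrically distributed entries bounded by $1$, and the variances in each row sum to at most $\beta^{2}$, then its norm exceeds $3\beta+y$ with probability at most $me^{-y^{2}/C}$. Apply this to the symmetric dilation of $\tilde\xi$ with $\beta^{2}=\pi m$. For $q=\pi m\geq\log(2m)$, integration gives $(E\|\tilde\xi\|^{q})^{1/q}\leq C\sqrt{\pi m}$. Taking $\Phi(x)=x^{q}$ and using Markov's inequality, $P(D>\tau)\leq e^{-\pi m}$. This is the analogue of Lemma \ref{lem1}.

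The proof of Lemma \ref{lem2} uses only convexity, positive homogeneity and $G_{it}z\leq\ell_{it}(z)$, so it is unchanged. The subgradients now have Frobenius norm at most $2\sqrt{NT}$. An admissible pair is obtained from $n'=\lceil4NT/\tau^{2}\rceil$ steps of size $\rho/(2\sqrt{n'NT})$. The remaining lemmas use the data only through Lemma \ref{lem2}, and the inequalities $K\geq T$ and $\rho\geq16\gamma\sqrt{rm}$ still hold. Finally, \eqref{orders} holds with $\delta^{2}$ replaced by $\pi\delta^{2}$, so the proof of Theorem \ref{thm1} gives the result.

\end{document}
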